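# QTP: Q-learning with Timed Prices, and the Approximation Threshold of Restless Bandits with Non-negative Rewards

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning a restless bandit one project at a time avoids its exponentially large state space, but how much reward can an efficient method guarantee? We consider fully observed finite-state projects with rewards in $[0,1]$, at most $M$ activations per step, and horizon $T$. Let $\rho(u,M)\in(0,1)$ solve $(M+1)(\rho-1-\ln\rho)=\ln u$. We develop QTP, a two-timescale Q-learning algorithm that uses a simulator of each project. In polynomial time, and without indexability, it earns in expectation a fraction $\rho(700MT,M)$ of the optimal reward, up to any prescribed additive error. Conversely, for every rational $\delta\in(0,1)$ and $M\le T^{\delta/24}$, no polynomial-time algorithm guarantees the fraction $\rho(T^{1-\delta},M)$ unless NP = RP, even when the model is known. For $M=T^{o(1)}$ the threshold is therefore $T^{-1/(M+1)+o(1)}$ when $M$ is fixed, an explicit constant when $M$ is proportional to $\ln T$, and $1-(1+o(1))\sqrt{2\ln T/M}$ when $M\gg\ln T$. The results extend to the infinite-horizon discounted criterion, with $T$ equal to $1/(1-\gamma)$ up to a logarithmic factor.

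## 1. INTRODUCTION

A Markov Decision Process (MDP) built from many components has a number of states exponential in the number of components. The Restless Multi-Armed Bandit Problem (RMABP) of Whittle [1] is a basic model of this kind. It has $N$ projects, each a small MDP with an active and a passive action, and at most $M$ of them may be active at a time. Exact optimization is PSPACE-hard [2].

Whittle's heuristic treats the projects separately and ranks their states by an index. Under additional conditions it is asymptotically optimal for the average reward as $N$ and $M$ grow in proportion [3]. In general it can perform poorly even on indexable projects [4].

Reinforcement learning can exploit the same decomposition. The QWI algorithm of Robledo, Borkar, Ayesta and Avrachenkov [5, 6] learns Q-values on a fast timescale and Whittle indices on a slow one. In their experiments, with five or seven projects, it reaches the optimal value faster than Q-learning on the joint state space. Its convergence theorem, however, concerns the indices and does not bound the reward. This leaves open what fraction of the optimal reward can be guaranteed, at a given finite size, by any method that escapes the curse of dimensionality.

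We answer this question for rewards in $[0,1]$ and $M=T^{o(1)}$, assuming NP $\neq$ RP. As the horizon $T$ grows, the best fraction that can be guaranteed in polynomial time is as follows.

| Activations per step | Threshold |
|---|---|
| $M$ fixed | $T^{-1/(M+1)+o(1)}$ |
| $M\sim\beta\ln T$ | the root $x\in(0,1)$ of $x-1-\ln x=1/\beta$ |
| $\ln T\ll M\le T^{o(1)}$ | $1-(1+o(1))\sqrt{2\ln T/M}$ |

The threshold does not depend on the number of projects or states. It is attained by a model-free algorithm, QTP, which keeps the two timescales of QWI but learns one price per time step in place of one subsidy per state. The matching hardness holds for known deterministic projects, which are indexable under discounting. We also show that non-negativity of the rewards cannot be dropped.

Earlier guarantees are mainly of two kinds. Guha, Munagala and Shi [7] obtain constant factors for structured classes, and show that a slight extension of their monotone class is hard to approximate within a power of the number of projects. Policies based on linear programming or Lagrangian relaxation have small additive losses in large systems [4, 8, 9, 10], and some can be learned efficiently [11, 12]. For fixed $T$ and $M\to\infty$ those losses can be smaller than ours. To our knowledge, the approximation threshold of general RMABPs had not been determined.

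Our methods draw on the theory of packing problems. For packing integer programs with $T$ constraints of fixed capacity $M$, the exponent $1/(M+1)$ appears in the algorithm of Srinivasan [13] and the hardness result of Chekuri and Khanna [14]. Dean, Goemans and Vondrák [15] treat items whose random sizes are revealed upon insertion. Sampling items and discarding those that overflow is the alteration method of [16]. In an RMABP, a project's demands are controlled and are revealed only during the run. We handle this with a seniority rule, an online counterpart of separating small from large sets in set packing. Our learning loop combines phased Q-learning [17] with online gradient ascent [18]; two-timescale learning of a single multiplier appears in [19].

The hardness proof uses randomized graph products [20] for small $M$. For large $M$ it combines Feige's partition construction [21] with a large deviation estimate. That construction was used to obtain Poisson-type thresholds for coverage problems in [22].

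## 2. RESTLESS MARKOVIAN BANDITS

### 2.1 Problem formulation and relaxation

There are $N$ projects, possibly different, each with at most $S$ states and a known initial state. At time $t$, project $i$ is observed in state $S^i_t$ and receives an action $A^i_t\in\{0,1\}$. It yields a reward in $[0,1]$ with conditional mean $r^i(S^i_t,A^i_t)$ and moves according to $p^i(\cdot\,|S^i_t,A^i_t)$. Given the states and actions, the projects evolve independently.

For $\gamma\in(0,1]$ and $1\le M<N$, let $V^*_T$ be the maximum of

$$E\left[\sum_{t=0}^{T-1}\sum_{i=1}^N\gamma^t r^i(S^i_t,A^i_t)\right]\quad\text{subject to}\quad\sum_{i=1}^N A^i_t\le M\ \text{ for all }t.\tag{1}$$

The maximum is over all policies that observe the whole system. For $\gamma<1$ we also consider the infinite-horizon value $V^*_\infty$, and write $H=1/(1-\gamma)$.

We attach a price $\lambda_t\ge0$ to each time step. Let $V^i(\lambda)$ be the optimal value of project $i$ on its own, with reward $\gamma^t r^i(s,a)-\lambda_t a$ at times $t<T$. Adding the non-negative quantity $\sum_t\lambda_t(M-\sum_iA^i_t)$ to the objective in (1) gives the usual Lagrangian bound

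$$V^*_T\le\sum_{i=1}^N V^i(\lambda)+M\sum_{t=0}^{T-1}\lambda_t.\tag{2}$$

A learning algorithm has a simulator which, given $(i,s,a)$, returns a fresh reward and next state. An algorithm *attains the fraction* $\rho$ if, given $\varepsilon\in(0,1)$, its expected reward is at least $\rho\,(V^*_T-\varepsilon)$. *Polynomial time* means polynomial in $N,S,T,1/\varepsilon$ and the length of any explicit input, counting both training and control. For the infinite horizon, $V^*_\infty$ replaces $V^*_T$, $H$ replaces $T$, and the bound on control time is per step.

### 2.2 The threshold function

The function $I(x)=x-1-\ln x$ decreases from $\infty$ to $0$ on $(0,1]$. For $u>1$, define $\rho(u,M)\in(0,1)$ by

$$(M+1)\,I(\rho(u,M))=\ln u.$$

Since $-1-\ln x\le I(x)\le-\ln x$,

$$e^{-1}u^{-1/(M+1)}\le\rho(u,M)\le u^{-1/(M+1)}.\tag{3}$$

Also $I(x)\ge(1-x)^2/2$, and the ratio of the two sides tends to 1 as $x\to1$.

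If $Z$ is a sum of independent Bernoulli variables with $EZ\le xM$, where $0<x<1$, then

$$P(Z\ge M)\le e^{-MI(x)}.\tag{4}$$

This follows from $Ee^{\theta Z}\le\exp(xM(e^\theta-1))$ with $\theta=-\ln x$.

## 3. QTP ALGORITHM DESCRIPTION

### 3.1 Learning and scheduling

Set

$$\bar\lambda=4NT,\qquad K=\left\lceil\frac{16N^2T^2}{\varepsilon}\right\rceil^2,\qquad n=\left\lceil\frac{8N^2T^4\ln(4S)}{\varepsilon^2}\right\rceil .$$

Training starts from $\lambda_1=0\in\mathbb R^T$ and lasts $K$ rounds. Round $k$ has two parts.

*Fast timescale.* Each project runs Q-learning backwards from $t=T-1$ to $t=0$, with $\hat V_T=0$. For every $(s,a)$ and $m=1,\dots,n$, it draws a reward $R$ and a next state $s'$ and updates

$$Q_t(s,a)\leftarrow Q_t(s,a)+\frac1m\left[\gamma^tR-\lambda_{k,t}\,a+\hat V_{t+1}(s')-Q_t(s,a)\right].\tag{5}$$

It then sets $\hat V_t(s)=\max_aQ_t(s,a)$. Let $\pi^i_k$ be the resulting greedy policy of project $i$.

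*Slow timescale.* Each project simulates one trajectory under $\pi_k^i$. Let $g_{k,t}$ be the total number of activations at time $t$ in these trajectories, minus $M$. With $\Pi$ the projection onto $[0,\bar\lambda]^T$, the prices become

$$\lambda_{k+1}=\Pi\left(\lambda_k+\frac{\bar\lambda}{N\sqrt K}\,g_k\right).\tag{6}$$

Each project retains the policy of one round. That round is drawn in advance, uniformly from $\{1,\dots,K\}$, independently of the other projects and of the training.

It remains to enforce the constraint in (1). Choose a rational $q\in(0,1)$ with

$$176MT\le e^{(M+1)I(q)}\le180MT,\qquad\text{and put }\nu=\lfloor22qT\rfloor.\tag{7}$$

The system is controlled as follows.

1. Each project is *enrolled* independently with probability $q\cdot4M/(4M+1)$. The others stay passive.
2. An enrolled project makes a *request* whenever its retained policy selects the active action. Its first $\nu$ requests are *junior* and all later ones are *senior*.
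3. At each time as many requests as possible are granted, up to $M$, with senior requests first. Ties are broken arbitrarily.
4. A project whose request is refused is *dropped*, and stays passive from then on.

Our first main result is the following.

**THEOREM 3.1.** *For every RMABP with rewards in $[0,1]$, every $T$ and every $\gamma\in(0,1]$, QTP runs in polynomial time and has expected reward at least*

$$\rho(700MT,M)\,(V^*_T-\varepsilon).$$

*It stores $O(NST)$ numbers and makes $O(N^7T^9S\ln(4S)/\varepsilon^4)$ simulator calls. Moreover, $\rho(700MT,M)\ge T^{-1/(M+1)}/72$.*

*If $\gamma<1$ and $T=\lceil H\ln(NH/\varepsilon)\rceil$, its expected infinite-horizon reward, with all projects passive from time $T$ on, is at least $\rho(700MT,M)(V^*_\infty-2\varepsilon)$.*

We have not tried to reduce the degree of the polynomial.

### 3.2 Proof of the guarantee

Condition on the training data, and imagine that every project follows its retained policy with no constraint. We call the resulting trajectories *planned*. They are independent, because the retained rounds are independent. Let $\bar R\le NT$ be their expected total discounted reward, and let $\ell_t$ be their expected number of activations at time $t$. Both quantities are averages over the $K$ rounds.

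**LEMMA 3.2.** *With the expectation taken over the training data,*

$$E\Big[\bar R-\bar\lambda\sum_t(\ell_t-M)^+\Big]\ge V_T^*-\varepsilon .$$

*Proof.* Fix a project and a round. The passive action is free, so induction gives $0\le\hat V_t\le T-t$. Hence $\gamma^tR+\hat V_{t+1}(s')\in[0,T]$.

After (5), $Q_t(s,a)$ is an average of $n$ conditionally independent terms. Let $e_t$ be the largest absolute deviation of these averages from their conditional means, over all $(s,a)$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give

$$Ee_t\le T\sqrt{\ln(4S)/(2n)}.$$

By backward induction, $\hat V_0$ is within $\sum_te_t$ of both the optimal priced value and the priced value of the greedy policy. The expected suboptimality of the greedy policies, summed over the projects, is thus at most $2NT^2\sqrt{\ln(4S)/(2n)}\le\varepsilon/2$.

Let $R_k$ be the expected total reward of the policies $(\pi_k^i)_i$, without charges. Let $\bar g_k$ be the conditional mean of $g_k$ given these policies and the past. By (2),

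$$E\left[R_k-\langle\lambda_k,\bar g_k\rangle\right]\ge V_T^*-\varepsilon/2.\tag{8}$$

Write $\alpha=\bar\lambda/(N\sqrt K)$. Projection does not increase distances, so for every $\lambda\in[0,\bar\lambda]^T$,

$$\|\lambda_{k+1}-\lambda\|^2\le\|\lambda_k-\lambda\|^2-2\alpha\langle\lambda-\lambda_k,g_k\rangle+\alpha^2N^2T.$$

Summing over $k$ and maximizing over $\lambda$ gives, on every sample path,

$$\bar\lambda\sum_t\Big(\sum_kg_{k,t}\Big)^+\le\sum_k\langle\lambda_k,g_k\rangle+\bar\lambda NT\sqrt K.$$

The variables $g_{k,t}-\bar g_{k,t}$ are martingale differences with variance at most $N$. Therefore $E|\sum_k(g_{k,t}-\bar g_{k,t})|\le N\sqrt K$ and $E\langle\lambda_k,g_k\rangle=E\langle\lambda_k,\bar g_k\rangle$. Since $\ell_t-M=K^{-1}\sum_k\bar g_{k,t}$, we obtain

$$\bar\lambda\sum_tE(\ell_t-M)^+\le\frac1K\sum_kE\langle\lambda_k,\bar g_k\rangle+\frac{2\bar\lambda NT}{\sqrt K}.$$

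The last term is at most $\varepsilon/2$. Averaging (8) over $k$ completes the proof. ∎

**LEMMA 3.3.** *If $\ell_t\le M+1/4$ for all $t$, then the conditional expected reward of QTP is at least $\rho(700MT,M)\,\bar R$.*

*Proof.* Couple each enrolled project with its planned trajectory until it is dropped. Every actual request is then a planned request. At each time, the expected number of planned requests by enrolled projects is at most $qM$.

Fix a project $i$. Condition on its enrolment and on its entire planned trajectory. This does not affect the enrolments or planned trajectories of the other projects.

A junior request of $i$ is refused only if at least $M$ other enrolled projects plan a request at that time. There are at most $\nu$ junior requests. By (4), (7) and $e^{I(q)}\le1/q$, the probability that one is refused is at most

$$\nu e^{-MI(q)}\le22qT\,\frac{e^{I(q)}}{176MT}\le\frac1{8M}.$$

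A senior request of $i$ is refused only if at least $M$ other enrolled projects each plan more than $\nu$ requests in total. This is a single event, regardless of how many senior requests $i$ makes. The number of such projects is a sum of independent Bernoulli variables, with mean at most $qMT/(\nu+1)\le M/22$. By (4), the event has probability at most

$$(e/22)^M\le8^{-M}\le\frac1{8M}.$$

So, whatever its planned trajectory, an enrolled project completes it with probability at least $1-1/(4M)$. All rewards are non-negative. The expected reward is therefore at least $qx\bar R$, where

$$x=\frac{4M}{4M+1}\Big(1-\frac1{4M}\Big)=\frac{4M-1}{4M+1}.$$

Finally, $I(qx)-I(q)\le-\ln x\le2/(4M-1)$. Hence

$$(M+1)I(qx)\le\ln(180MT)+\tfrac43\le\ln(700MT),$$

which means that $qx\ge\rho(700MT,M)$. ∎

*Proof of Theorem 3.1.* If some $\ell_t$ exceeds $M+1/4$, then $\bar R-\bar\lambda\sum_t(\ell_t-M)^+\le0$. Together with Lemma 3.3, this shows that the conditional expected reward is always at least

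$$\rho(700MT,M)\Big[\bar R-\bar\lambda\sum_t(\ell_t-M)^+\Big].$$

Lemma 3.2 gives the first claim. The number of simulator calls is at most $KN(2STn+T)$, and each project stores one Q-table and one retained policy.

The explicit bound on $\rho$ follows from (3) and $e(700M)^{1/(M+1)}\le e\sqrt{700}<72$. For the infinite horizon, $V_\infty^*-V_T^*\le NH\gamma^T\le\varepsilon$. ∎

## 4. HARDNESS RESULTS

We now show that knowing the model does not allow an essentially better guarantee.

**THEOREM 4.1.** *Let $\delta\in(0,1)$ be rational. Let $M=M(T)$ be computable in time polynomial in $T$, with $1\le M\le T^{\delta/24}$. Suppose that a randomized polynomial-time algorithm, given the model, attains the fraction $\rho(T^{1-\delta},M)$ for all large $T$. Then NP = RP.*

*This holds with $\gamma=1$ and horizon $T$. It also holds with $\gamma=1-1/T$, for horizon $T$ or for the infinite horizon. It suffices to consider $\varepsilon=1/4$ and at most $T$ deterministic projects, each with $T+1$ states and rewards in $\{0,1\}$. Under the infinite-horizon discounted criterion these projects are indexable.*

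**COROLLARY 4.2.** *Assume NP $\ne$ RP, and let $M=T^{o(1)}$ be computable as above. The following hold as $T\to\infty$, for every fixed $\delta\in(0,1)$.*

1. *If $M$ is fixed, QTP attains $T^{-1/(M+1)}/72$. No polynomial-time algorithm attains $T^{-(1-\delta)/(M+1)}$.*
2. *If $M/\ln T\to\beta\in(0,\infty)$, let $x_\beta\in(0,1)$ solve $I(x_\beta)=1/\beta$. QTP attains $x_\beta-o(1)$. No polynomial-time algorithm attains $x_\beta+\delta$.*
3. *If $M/\ln T\to\infty$, QTP attains $1-(1+o(1))\sqrt{2\ln T/M}$. No polynomial-time algorithm attains $1-(1-\delta)\sqrt{2\ln T/M}$.*

*Proof.* We have $\ln(700MT)=(1+o(1))\ln T$. Apply Theorem 3.1, Theorem 4.1 with a sufficiently small rational parameter, and the estimates of Section 2.2. ∎

The thresholds in the table of Section 1 also hold for the infinite-horizon discounted criterion with $H$ in place of $T$, provided $\ln(N/\varepsilon)\le H^{o(1)}$. Indeed, the truncation in Theorem 3.1 is then $H^{1+o(1)}$, and the hard instances satisfy this restriction.

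### 4.1 Timetables

A *timetable* consists of $N$ jobs and subsets $C_0,\dots,C_{T-2}$ of the jobs, called *slots*. A set $J$ of jobs *overloads* slot $t$ if $|J\cap C_t|>M$. A *packing* is a set of jobs that overloads no slot. Every subset of a packing is a packing.

We turn job $i$ into a project with states $0,\dots,T-1$ and an absorbing dead state. It starts in state 0. From state $t<T-1$ it moves to $t+1$, unless $i\in C_t$ and the action is passive, in which case it dies. In state $T-1$ it earns 1 under either action and then dies. All other rewards are zero.

The projects that earn a reward form a packing, and every packing can be realized. The optimal value is therefore $\gamma^{T-1}$ times the size of the largest packing.

These projects are indexable when $\gamma<1$. A constant subsidy $\lambda$ for passivity is equivalent to a charge $\lambda$ for activation. If $\lambda<0$, activation is strictly better in every state. If $\lambda\ge0$, the advantage of activation is $-\lambda$, except in states $t$ with $i\in C_t$, where it is

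$$-\lambda+\gamma^{-t}\Big(\gamma^{T-1}-\lambda\sum_{\tau>t:\ i\in C_\tau}\gamma^\tau\Big)^+.$$

In both cases the advantage is strictly decreasing on $[0,\infty)$, so it changes sign exactly once.

For the rest of the proof, write $\rho=\rho(T^{1-\delta},M)$.

**PROPOSITION 4.3.** *For each rational $\delta\in(0,1)$ there are a constant $c$ and a randomized algorithm with the following property. Its input is a 3-CNF formula $\varphi$ and integers $T\ge(|\varphi|+2)^c$ and $1\le M\le T^{\delta/24}$. In time polynomial in $T$, it outputs an integer $z$ and a timetable with $M<N\le T$ jobs. With probability at least $0.9$:*

- *if $\varphi$ is satisfiable, there is a packing of size $Y$ with $\rho Y\ge z+1$;*
- *if $\varphi$ is unsatisfiable, there is no packing of size $z$.*

*Proof of Theorem 4.1 from Proposition 4.3.* Take $T$ polynomial in $|\varphi|$ and sufficiently large. Run the assumed algorithm for $T$ steps on the projects of the timetable, and let $J$ be the packing that it completes.

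We have $\gamma^{T-1}\ge1/e>\varepsilon$. In the satisfiable case this gives $E|J|\ge\rho(Y-1)\ge z$, and hence $P(|J|\ge z)\ge1/N$. In the unsatisfiable case $|J|<z$ always. Repeating the run $O(N)$ times decides satisfiability with bounded error. Thus NP $\subseteq$ BPP, which implies NP = RP. ∎

The proof of Proposition 4.3 uses two published results.

**Fact A** (Håstad [23], through the graph of [24]). *For every $\eta>0$ there is $b\in(0,1)$, with $1/b$ an integer, such that it is NP-hard to distinguish $n$-vertex graphs that have an independent set of size at least $b^\eta n$ from those that have none of size greater than $bn$.*

This is the graph form of Håstad's proof system with amortized free-bit complexity at most $\eta$.

**Fact B** (Label Cover [25, 26]; see [21] for the regular form). *For every $\sigma>0$ there are finite alphabets $\Sigma,\Gamma$ for which the following problem is NP-hard. The input is a simple biregular bipartite graph with sides $U,W$, and a map $\pi_{uw}:\Sigma\to\Gamma$ on each edge. Labels $x_u\in\Sigma$ and $y_w\in\Gamma$ satisfy the edge $uw$ if $\pi_{uw}(x_u)=y_w$. One must distinguish instances in which all edges can be satisfied from those in which at most a fraction $\sigma$ can be.*

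Take $b$ from Fact A with $\eta=\delta/4$, and fix an integer $G\ge(16e/b)^{2/\delta}$. We distinguish two cases, according to whether $G^{M+1}\le T$. All constants below depend only on $\delta$. By choosing $c$ large, we may assume that $T$ is sufficiently large and that the instance obtained from $\varphi$ by either fact has size at most any prescribed positive power of $T$.

### 4.2 Few activations: $G^{M+1}\le T$

Here $\eta=\delta/4$. Put $m=\lfloor T^{\eta/4}\rfloor$. We may assume that the graph of Fact A has at most $m$ vertices. Since $M+1\le\log_2T$, we may also assume $m\ge M+1$.

Let $g=b^{-j}$ be the largest power of $1/b$ with $g^{M+1}\le T^{1-\eta}$. Create $N=mg\le T$ jobs, each an independent uniformly random $j$-tuple of vertices. Two jobs *conflict* if the union of their tuples contains an edge.

For each slot, independently draw a uniformly random set of $M+1$ jobs. Keep it if it contains a conflicting pair, and otherwise make the slot empty. Every conflict-free set is then a packing. Put $z=6m$.

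*Satisfiable case.* The jobs whose tuples lie in a largest independent set are conflict-free. Their number is binomial with mean at least $Nb^{\eta j}=mg^{1-\eta}$. With probability at least $1-e^{-m/8}$, it is some $Y\ge mg^{1-\eta}/2$.

Maximality of $g$ gives $g^{1-\eta}\ge bT^{(1-2\eta)/(M+1)}$. By (3),

$$\rho Y\ge\frac{mb}{2e}\,T^{\delta/(2(M+1))}\ge\frac{mb}{2e}\,G^{\delta/2}\ge8m\ge z+1.$$

*Unsatisfiable case.* For a fixed independent set, the number of tuples inside it is binomial with mean at most $Nb^j=m$. By Chernoff's bound, it reaches $6m$ with probability at most $2^{-6m}$. There are at most $2^m$ independent sets. So, with probability at least $1-2^{-5m}$, every set $J$ of $6m$ jobs contains a conflicting pair.

Fix such a set $J$ and one such pair. A slot is overloaded by $J$ if the random set lies in $J$ and contains the pair. This has probability

$$\frac{\binom{6m-2}{M-1}}{\binom{N}{M+1}}\ge\frac{m^{M-1}}{N^{M+1}}=\frac{1}{m^2g^{M+1}}\ge\frac{T^{\eta-1}}{m^2}.$$

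Since $T^\eta\ge m^4$, the probability that some set of size $6m$ is a packing is at most

$$T^{6m}\exp\left(-(T-1)T^{\eta-1}/m^2\right)\le\exp(6m\ln T-m^2/2),$$

which tends to zero. This proves Proposition 4.3 in the first case. ∎

### 4.3 Many activations: $G^{M+1}>T$

Now $M\to\infty$ with $T$, and (3) gives $\rho\ge2p_0$, where $p_0=1/(2eG)$. We construct slots in which a satisfying assignment always has load at most $M$. In the unsatisfiable case, by contrast, every candidate set will have an upper tail essentially as heavy as a Poisson variable.

Set

$$\Theta=8/p_0,\qquad \xi=\delta p_0^2/256\le p_0/4,\qquad\psi(\theta)=e^\theta-1-\theta.$$

Choose $\kappa\ge1$ such that each of $\psi(\theta)$, $(e^\theta-1)^2$ and $e^{\psi(\theta)}-1$ is at most $\kappa\theta^2$ on $[0,\Theta]$. Then set

$$d=\lceil\kappa/\xi\rceil,\qquad\zeta=\frac{\xi}{4\kappa},\qquad D=\frac{8\kappa}{\zeta},\qquad\sigma=\frac{\zeta}{d^4D^3}.$$

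Apply Fact B with this $\sigma$, and replace the instance by $M^3$ disjoint copies of itself. This preserves both alternatives and ensures $|U|\ge M^3$. The jobs are the pairs $(u,x)\in U\times\Sigma$. Since $M^3\le T^{\delta/8}$, we may assume $N=|U||\Sigma|\le T^{\delta/4}$.

A random *group* $C$ of jobs is drawn as follows. Choose $w\in W$ uniformly, then $d$ independent uniform neighbours $u_1,\dots,u_d$ of $w$, and then a uniformly random function $f:\Gamma\to\{1,\dots,d\}$. Put

$$C=\bigcup_{i=1}^d\{(u_i,x):f(\pi_{u_iw}(x))=i\}.$$

The union is disjoint, even if some $u_i$ coincide. By biregularity, each job belongs to $C$ with probability $1/|U|$. Also $|C|\le B$, where $B=d|\Sigma|$ is a constant.

Each slot is the union of $M$ independent groups, and the slots are independent. Choose an integer $z$ with $\rho|U|-3\le z\le\rho|U|-1$.

*Satisfiable case.* If $(x_u),(y_w)$ satisfy every edge, the set $\{(u,x_u):u\in U\}$ meets each group exactly once, at the index $i=f(y_w)$. It is therefore a packing of size $Y=|U|$, and $\rho Y\ge z+1$.

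*Unsatisfiable case.* Fix a set $J$ of $z$ jobs, and put $p=z/|U|$. For large $T$ we have $p_0\le p<1$. Let

$$X=|J\cap C|,\qquad\Phi(\theta)=\ln Ee^{\theta X}.$$

Then $EX=p$.

**LEMMA 4.4.** *For $0\le\theta\le\Theta$,*

$$\Phi(\theta)\ge p\theta+p\psi(\theta)-\xi\theta^2.$$

*Proof.* Write $J_u=\{x:(u,x)\in J\}$ and $\omega=(w,u_1,\dots,u_d)$. Put

$$\mu=E[X|\omega]=\frac1d\sum_i|J_{u_i}|,$$

so that $E\mu=p$.

First suppose that $E[\mu\,\mathbf 1_{\mu>D}]>\zeta$. On $\{\mu>D\}$ we have $(\mu-p)^2\ge D\mu/4$. The function $\psi$ is non-negative, and $\psi(v)\ge v^2/2$ for $v\ge0$. By Jensen's inequality,

$$Ee^{\theta(X-p)}\ge1+E\psi(\theta(\mu-p))\ge1+\frac{\theta^2D\zeta}{8}=1+\kappa\theta^2\ge e^{p\psi(\theta)}.$$

This gives the claim.

Now suppose that $E[\mu\,\mathbf 1_{\mu>D}]\le\zeta$. Call $\omega$ *good* if $\mu\le D$ and the $d$ sets $\pi_{u_iw}(J_{u_i})$ are pairwise disjoint.

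Consider the following random labelling. Each $u$ takes a uniform label from $J_u$. Independently, each $w$ picks a uniform neighbour $u'$ and takes the projection of a uniform label from $J_{u'}$. Empty lists are given arbitrary labels. The expected fraction of satisfied edges is at most $\sigma$. Therefore, for $i\ne i'$,

$$P\Big(|J_{u_i}|,|J_{u_{i'}}|\le dD\ \text{ and }\ \pi_{u_iw}(J_{u_i})\cap\pi_{u_{i'}w}(J_{u_{i'}})\ne\emptyset\Big)\le\sigma(dD)^2.$$

When $\mu\le D$, all $d$ lists have size at most $dD$. A union bound over pairs yields

$$E[\mu\,\mathbf 1_{\rm good}]\ge p-\zeta-D\cdot d^2\sigma(dD)^2=p-2\zeta.\tag{9}$$

Given a good $\omega$, we can write $X=\sum_{y\in\Gamma}n_yZ_y$. Here the $Z_y$ are independent Bernoulli variables of mean $1/d$, and the $n_y$ are non-negative integers with sum $d\mu$. Define

$$h(v)=\ln\Big(1+\frac{e^v-1}{d}\Big)-\frac vd.$$

This function is convex and non-negative, with $h(0)=0$. Hence $h(n\theta)\ge nh(\theta)$ for every integer $n\ge0$. For good $\omega$ it follows that

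$$\ln E[e^{\theta X}|\omega]-\theta\mu=\sum_yh(n_y\theta)\ge d\mu\,h(\theta).$$

For every other $\omega$, the left side is non-negative by Jensen's inequality. Concavity of the logarithm and (9) now give

$$\Phi(\theta)-p\theta\ge(p-2\zeta)\,d\,h(\theta).$$

Finally, $v-v^2/2\le\ln(1+v)\le v$ for $v\ge0$, so

$$\psi(\theta)-\frac{(e^\theta-1)^2}{2d}\le d\,h(\theta)\le\psi(\theta).$$

Thus $\Phi(\theta)-p\theta\ge p\psi(\theta)-\kappa\theta^2/(2d)-2\zeta\kappa\theta^2\ge p\psi(\theta)-\xi\theta^2$. ∎

**LEMMA 4.5.** *For large $T$, uniformly in $J$, a random slot is overloaded by $J$ with probability at least $T^{-1+\delta/2}$.*

*Proof.* On $[p_0,1]$ we have $|I'|\le1/p_0$. Also $0<\rho-p\le3/M^3$. Hence, for large $T$,

$$MI(p)\le(1-\delta)\ln T+1.\tag{10}$$

Lemma 4.4, convexity of $\Phi$, and $\xi\le p_0/4$ imply

$$\Phi'(\theta)\ge\Phi(\theta)/\theta\ge p+p_0\theta/4\qquad(0<\theta\le\Theta).$$

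In particular $\Phi'(\Theta)\ge2$, while $\Phi'(0)=p<1$. For large $T$ there is therefore $\theta\in(0,\Theta]$ with $\Phi'(\theta)=1+2B/\sqrt M$. It satisfies

$$\theta\le\frac4{p_0}\Big(1-p+\frac{2B}{\sqrt M}\Big).$$

Using $(1-p)^2\le2I(p)$ and (10), we get

$$M\theta^2\le\frac{64}{p_0^2}\ln T+O(1).\tag{11}$$

Tilt each of the $M$ groups of the slot by the density $e^{\theta X-\Phi(\theta)}$, which is at most $e^{\Theta B}$. Let $X_1,\dots,X_M$ be their intersection sizes with $J$. Under the tilted law, their sum has mean $M+2B\sqrt M$ and variance at most $MB^2/4$. By Chebyshev's inequality, with probability at least $15/16$,

$$M<X_1+\dots+X_M<M+4B\sqrt M.\tag{12}$$

Under the original law, two independent groups intersect with probability at most $N/|U|^2=|\Sigma|/|U|$. Under the tilted law, the probability that some two of the $M$ groups intersect is thus at most $M^2e^{2\Theta B}|\Sigma|/|U|=O(1/M)$.

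So, with tilted probability at least $1/2$, the groups are disjoint and (12) holds. On that event $J$ overloads the slot. Undoing the tilt shows that the original probability of overload is at least

$$\tfrac12\exp\left(-M(\theta-\Phi(\theta))-4B\theta\sqrt M\right).$$

By Lemma 4.4,

$$\theta-\Phi(\theta)\le\theta-p(e^\theta-1)+\xi\theta^2\le I(p)+\xi\theta^2,$$

because $v-p(e^v-1)$ is maximized at $v=-\ln p$. By (10), (11) and the choice of $\xi$, the probability is at least

$$\exp\left(-(1-\delta)\ln T-\tfrac\delta4\ln T-O(\sqrt{\ln T})\right).$$

This exceeds $T^{-1+\delta/2}$ for large $T$. ∎

The slots are independent and $N\le T^{\delta/4}$. The probability that some set of size $z$ is a packing is therefore at most

$$2^N\exp\left(-(T-1)T^{-1+\delta/2}\right),$$

which tends to zero. This completes the proofs of Proposition 4.3 and Theorem 4.1. ∎

### 4.4 Rewards of both signs

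Lemma 3.3 uses non-negativity when it disregards the rewards of dropped projects. If a project can incur a cost that it recovers only later, the problem becomes harder.

**PROPOSITION 4.6.** *Fix $M\ge1$ and $\delta\in(0,1)$. With $\gamma=1$ and rewards in $[-1,1]$, it is NP-hard to approximate $V_T^*$ within a factor $T^{1-\delta}$, even when the all-passive policy earns zero.*

*Proof.* Take a graph on $\{0,\dots,n-1\}$, with $n>M$ and independence number $a$. Set

$$T=2n+1,\qquad v=\frac1{2n^{M+4}},\qquad\Delta=\frac{v^M}{n}.$$

If project $i$ is activated at time $i$, it pays $1-\Delta$ and becomes live. Otherwise it earns nothing.

At time $n+j$, for $0\le j<n$, a live project $i$ *calls* with probability 1 if $i=j$, with probability $v$ if $i$ is adjacent to $j$, and with probability 0 otherwise. Calls are independent and are visible in the current state. A project that calls and is not activated dies. At time $2n$ each live project earns 1.

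The set $J$ of projects that pay is chosen before any call is observed. The expected reward is $\Delta|J|$ minus the expected number of deaths in $J$.

If $J$ is independent and calls are answered whenever possible, a death requires at least $M+1$ simultaneous random calls. The expected number of deaths is then at most $n^2(nv)^{M+1}=\Delta/2$. Hence $V_T^*\ge\Delta a/2$.

If some vertex of $J$ has at least $M$ neighbours in $J$, a death occurs with probability at least $v^M=n\Delta$, and the expected reward is at most zero. Otherwise $J$ induces a graph of maximum degree less than $M$, so $|J|\le Ma$. Therefore

$$\Delta a/2\le V_T^*\le M\Delta a.$$

For every $\eta>0$, approximating $a$ within $n^{1-\eta}$ is NP-hard [27]. The claim follows. ∎

Replacing the cost of activation by an equal reward for passivity gives an instance with rewards in $[0,1]$. The same hardness therefore applies to approximating the *improvement* over the all-passive policy. Theorem 3.1 concerns the total reward.

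## 5. CONCLUSIONS

We have determined, assuming NP $\neq$ RP, the approximation threshold of restless bandits with rewards in $[0,1]$ and at most $M=T^{o(1)}$ activations per step. In this range a constant fraction of the optimum can be guaranteed when $M$ is at least of order $\ln T$, and a fraction tending to one when $M/\ln T\to\infty$. The threshold is attained by Q-learning on the individual projects, coordinated through prices and a seniority rule.

Several questions remain. We have not determined the sharp loss when $M$ is a fixed power of $T$ or larger. Our hard instances have $T+1$ states per project, so better guarantees may exist for small state spaces. The sample bound for QTP is far from practical, and we have not evaluated the algorithm numerically.

## 6. REFERENCES

[1] P. Whittle. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25A:287–298, 1988.

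[2] C.H. Papadimitriou and J.N. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research*, 24:293–305, 1999.

[3] R.R. Weber and G. Weiss. On an index policy for restless bandits. *Journal of Applied Probability*, 27:637–648, 1990.

[4] A. Ghosh, D. Nagaraj, M. Jain and M. Tambe. Indexability is not enough for Whittle: improved, near-optimal algorithms for restless bandits. arXiv:2211.00112, 2022.

[5] F. Robledo, V. Borkar, U. Ayesta and K. Avrachenkov. QWI: Q-learning with Whittle index. *ACM SIGMETRICS Performance Evaluation Review*, 49(2), 2022.

[6] F. Robledo Relaño, V. Borkar, U. Ayesta and K. Avrachenkov. Tabular and deep learning for the Whittle index. arXiv:2406.02057, 2024.

[7] S. Guha, K. Munagala and P. Shi. Approximation algorithms for restless bandit problems. *Journal of the ACM*, 58(1), 2010.

[8] W. Hu and P. Frazier. An asymptotically optimal index policy for finite-horizon restless bandits. arXiv:1707.00205, 2017.

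[9] D.B. Brown and J.E. Smith. Index policies and performance bounds for dynamic selection problems. *Management Science*, 66:3029–3050, 2020.

[10] X. Zhang and P.I. Frazier. Near-optimality for infinite-horizon restless bandits with many arms. arXiv:2203.15853, 2022.

[11] G. Xiong, J. Li and R. Singh. Reinforcement learning for finite-horizon restless multi-armed multi-action bandits. arXiv:2109.09855, 2021.

[12] T. Wu, M. Zurek, W. Wang and Q. Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095, 2026.

[13] A. Srinivasan. Improved approximation guarantees for packing and covering integer programs. *SIAM Journal on Computing*, 29:648–670, 1999.

[14] C. Chekuri and S. Khanna. On multidimensional packing problems. *SIAM Journal on Computing*, 33:837–851, 2004.

[15] B.C. Dean, M.X. Goemans and J. Vondrák. Adaptivity and approximation for stochastic packing problems. *Proceedings of SODA*, 2005.

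[16] N. Bansal, N. Korula, V. Nagarajan and A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing*, 8:533–565, 2012.

[17] M. Kearns and S. Singh. Finite-sample convergence rates for Q-learning and indirect algorithms. *Advances in Neural Information Processing Systems 11*, 1998.

[18] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of ICML*, 2003.

[19] K. Avrachenkov, V.S. Borkar and P. Shah. Lagrangian index policy for restless bandits with average reward. arXiv:2412.12641, 2024.

[20] P. Berman and G. Schnitger. On the complexity of approximating the independent set problem. *Information and Computation*, 96:77–94, 1992.

[21] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45:634–652, 1998.

[22] S. Barman, O. Fawzi and P. Fermé. Tight approximation guarantees for concave coverage problems. *Proceedings of STACS*, 2021.

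[23] J. Håstad. Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Mathematica*, 182:105–142, 1999.

[24] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43:268–292, 1996.

[25] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555, 1998.

[26] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27:763–803, 1998.

[27] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3:103–128, 2007.
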